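# MIN–MAX BIAS M-ESTIMATES OF SCALE BY JENSEN'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Martin and Zamar proved that a scaled order statistic has min-max asymptotic bias among monotone M-estimates of scale for positive, ε-contaminated data, provided that the nominal density is positive and its scale family has monotone likelihood ratio. We give a short, self-contained proof, valid for all their loss functions and every $0<\varepsilon<1/2$. A monotone score is a jump function with a random jump point, and Jensen's inequality removes the randomness. The maximal bias of a general M-estimate never has to be determined. With one further convexity lemma, the argument also yields their theorem for symmetric unimodal distributions with unknown location. For normal data centered at the median it shows, without numerical work, that a jump function is optimal for every $0<\varepsilon<1/2$. Their report checked this at selected values $\varepsilon\le .35$ and left the full range open.

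## 1. INTRODUCTION

Huber (1964) showed that, when a symmetric unimodal distribution is contaminated, no translation equivariant estimate of location has smaller maximal bias than the median. The corresponding problem for M-estimates of scale was solved by Martin and Zamar (1986), hereafter MZ, and pursued in Martin and Zamar (1989, 1993). Our comparisons and theorem numbers refer to the 1986 report; the full texts of the two journal articles were not available to us.

Let the observations be nonnegative, with distribution in

$$\mathbf F=\{(1-\varepsilon)F_0+\varepsilon H\},\qquad 0<\varepsilon<\tfrac12, \tag{1.1}$$

where $H$ is arbitrary. The M-estimate of scale with score function $\chi$ has asymptotic value

$$s(\chi,F)=\inf\{s>0: E_F\,\chi(X/s)\le b\},\qquad b=E_{F_0}\chi(X). \tag{1.2}$$

Write $s^-(\chi)$ and $s^+(\chi)$ for the infimum and supremum of (1.2) over $\mathbf F$. The main theorem of MZ, their Theorem 2.2, says that under a likelihood ratio condition on $F_0$ a 0–1 jump function minimizes the loss $l(s^-(\chi),s^+(\chi))$, for a broad class of monotone losses $l$.

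Their proof first determines $s^\pm(\chi)$ for every $\chi$. This takes an existence result (Lemma 2.1), a reduction to point masses (Lemma 2.2), and inversion formulas obtained by a limiting argument (Theorem 2.1). The formulas are then compared by a Neyman–Pearson argument (Lemma 2.3).

We dispense with the first three steps. Only the jump functions need to be evaluated over all of $\mathbf F$, and this is immediate because they give quantiles. A competitor need only be tested at two distributions. Once the competitor is written as a random jump, each test bounds the mean of a concave or convex function, and Jensen's inequality replaces the fourth step.

The saving is greater when location is unknown. The Neyman–Pearson argument needs a certain density ratio to be monotone. At the normal model MZ verify this with a technical lemma and a numerical search, and find that it fails at $\varepsilon=.4$. Our argument needs the ratio only to be unimodal, which at the normal model follows from one differentiation.

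Several ingredients are borrowed. The choice of the jump with the same $b$, the role of contamination at $0$ and $\infty$, and the closing compactness argument come from MZ. Writing a monotone function as a mixture of jumps is standard, as are concave envelopes and the replacement of a randomized rule by its mean under convexity (Hodges and Lehmann, 1950). Our Jensen inequality is equivalent to the conclusion of MZ's Lemma 2.3. On the logarithmic scale it expresses the known fact that independent noise spreads the quantiles of a log-concave distribution; see Lewis and Thompson (1981), Droste and Wefelmeyer (1985), and Klaassen (1985), who also uses Jensen's inequality. None of these results is assumed in our proofs.

Section 2 treats positive random variables, and the proof of the main theorem is complete at the end of Section 2.3. Section 3 gives two examples. Section 4 deals with unknown location. Two auxiliary results, neither of them needed for the main theorem, are proved in Section 5.

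## 2. THE SCALE PROBLEM FOR POSITIVE RANDOM VARIABLES

### 2.1 Scores, Nominal Distributions and Loss Functions

Let $\mathbf C$ be the class of scores satisfying

(A1) $\chi$ is nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\sup\chi=1$;

(A2) $\varepsilon<b<1-\varepsilon$.

As in MZ, $H$ may put mass at $\infty$, where $\chi(\infty)=1$. A point mass at $y$ is denoted by $\delta_y$. The nominal distribution satisfies

(F) $F_0$ has a density $f_0>0$ on $(0,\infty)$, and $f_0(sx)/f_0(x)$ is nonincreasing in $x$ for $s>1$ and nondecreasing in $x$ for $s<1$.

The two classes of losses on $(0,1]\times[1,\infty)$ are as follows.

$\mathbf L_1$: continuous $l(u,v)$, nonincreasing in $u$ and nondecreasing in $v$, which tend to $\infty$ when $u\to0$ or $v\to\infty$ with the other argument fixed.

$\mathbf L_2$: $l(u,v)=\max\{g_1(u),g_2(v)\}$, where $g_1$ is continuous and strictly decreasing, $g_2$ is continuous and strictly increasing, and $g_1(0+)=g_2(\infty)=\infty$.

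Thus $\mathbf L_2\subset\mathbf L_1$. The loss is taken to be infinite if $u=0$ or $v=\infty$.

### 2.2 Fixed and Random Jumps

Put

$$p=1-b,\qquad p^-=\frac{p-\varepsilon}{1-\varepsilon},\qquad p^+=\frac{p}{1-\varepsilon},$$

so that $0<p^-<p<p^+<1$. The condition in (1.2) reads

$$E_F[1-\chi(X/s)]\ge p. \tag{2.1}$$

By monotonicity it holds for $s>s(\chi,F)$ and fails for $s<s(\chi,F)$.

The jump function $\chi_a(x)=1\{x>a\}$ has $p=F_0(a)$. It belongs to $\mathbf C$ when $a$ lies strictly between $\underline a=F_0^{-1}(\varepsilon)$ and $\bar a=F_0^{-1}(1-\varepsilon)$, and its sample version is the scaled order statistic $X_{(\lceil np\rceil)}/a$. For $\chi_a$ the left side of (2.1) is $(1-\varepsilon)F_0(sa)+\varepsilon H(sa)$. This is smallest for $H=\delta_\infty$ and largest for $H=\delta_0$. Writing $s^\pm(a)=s^\pm(\chi_a)$, we therefore have

$$s^\pm(a)=F_0^{-1}(p^\pm)/a. \tag{2.2}$$

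For a general $\chi\in\mathbf C$, let $Z\ge0$ be a random variable with distribution function $\chi(x+)$. Then $\chi(x)=P(Z<x)$ for all but countably many $x$. Hence, if $X\ge 0$ is independent of $Z$ and has a continuous distribution function $G$,

$$E[1-\chi(X/s)]=P(X\le sZ)=E\,G(sZ). \tag{2.3}$$

In particular $E\,F_0(Z)=p$.

### 2.3 Min-Max Bias of Jump Functions

***Theorem 2.1:*** Suppose that (F) holds.

(i) If $\chi\in\mathbf C$ and $F_0(a)=1-b$, then $s^-(\chi)\le s^-(a)$ and $s^+(a)\le s^+(\chi)$.

(ii) If $l\in\mathbf L_1$, and in particular if $l\in\mathbf L_2$, then $L(a)=l(s^-(a),s^+(a))$ has a minimizer $a_0\in(\underline a,\bar a)$, and

$$L(a_0)=\min_{\chi\in\mathbf C}\,l(s^-(\chi),s^+(\chi)).$$

*Proof:* (i) For $0\le t\le1$, the substitution $w=F_0(x)$ gives

$$R_s(t):=F_0\big(sF_0^{-1}(t)\big)=\int_0^t \frac{s\,f_0(sF_0^{-1}(w))}{f_0(F_0^{-1}(w))}\,dw .$$

By (F), $R_s$ is concave for $s>1$ and convex for $s<1$. The variable $U=F_0(Z)$ has mean $p=F_0(a)$, and $R_s(U)=F_0(sZ)$.

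Let $v>s^+(\chi)$. Then (2.1) holds for $s=v$ and $H=\delta_\infty$, which by (2.3) means $E\,F_0(vZ)\ge p^+$. Since $p^+>p$, this forces $v>1$, and Jensen's inequality gives

$$p^+\le E\,R_v(U)\le R_v(p)=F_0(va). \tag{2.4}$$

Let $0<u<s^-(\chi)$. Then (2.1) fails for $s=u$ and $H=\delta_0$, which means $E\,F_0(uZ)<p^-$. This forces $u<1$, and so

$$p^-> E\,R_u(U)\ge R_u(p)=F_0(ua). \tag{2.5}$$

By (2.2), $s^+(a)\le v$ for every such $v$ and $s^-(a)>u$ for every such $u$. This proves (i).

(ii) By (2.2), $s^-(a)<1<s^+(a)$, both functions are continuous, $s^-(a)\to0$ as $a\downarrow\underline a$, and $s^+(a)\to\infty$ as $a\uparrow\bar a$. Hence $L$ is continuous and tends to $\infty$ at both ends of $(\underline a,\bar a)$, so it attains its minimum. By (i), no $\chi\in\mathbf C$ has smaller loss. □

Part (ii) is Theorem 2.2 of MZ.

*REMARK 2.1:* MZ also require $\chi$ to have finitely many discontinuities, which is not needed here. If mass at infinity is disallowed, use $\delta_y$ in place of $\delta_\infty$ and let $y\to\infty$.

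### 2.4 Uniqueness and the Median

Since $\varepsilon<F_0(a_0)<1-\varepsilon$, the optimal quantile tends to the median as $\varepsilon\to1/2$.

For $l\in\mathbf L_2$, MZ characterize $a_0$ under the extra hypothesis that $s^-(a)$ and $s^+(a)$ are strictly increasing. The shape of $R_s$ makes this automatic when the likelihood ratios are strictly monotone.

***Corollary 2.1:*** Suppose that (F) holds.

(i) The functions $s^-(a)$ and $s^+(a)$ are nondecreasing.

(ii) If the ratios in (F) are strictly monotone, both functions are strictly increasing. For $l\in\mathbf L_2$, $a_0$ is then the only root of $g_1(s^-(a))=g_2(s^+(a))$, and every min-max score equals $\chi_{a_0}$ except possibly at $a_0$.

## 3. EXPONENTIAL AND POSITIVE NORMAL MODELS

The ratio $f_0(sx)/f_0(x)$ equals $e^{-(s-1)x}$ for the exponential density and $e^{-(s^2-1)x^2/2}$ for the positive normal density. Both satisfy (F) strictly. Thus, for the loss $\max\{-\log s^-,\log s^+\}$ and any $0<\varepsilon<1/2$, the min-max score is the jump at the unique solution of

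$$F_0^{-1}\!\left(\frac{F_0(a)-\varepsilon}{1-\varepsilon}\right)F_0^{-1}\!\left(\frac{F_0(a)}{1-\varepsilon}\right)=a^2 .$$

Numerical values are given in Tables 1 and 2 of MZ.

## 4. SYMMETRIC DISTRIBUTIONS WITH UNKNOWN LOCATION

Now let the observations be real, and replace (F) by

(S) $f_0$ is positive, symmetric, nonincreasing on $(0,\infty)$, and satisfies the ratio condition of (F) there.

Replace $X$ in (1.2) by $|X-\mu(F)|$, with $b=E_{F_0}\chi(|X|)$. The location functional is assumed to satisfy

(L) $\mu(F)=0$ when $H=\delta_0$, and $|\mu(F)|\le m<\infty$ on $\mathbf F$, where $m$ is the value of $\mu(F)$ when $H=\delta_\infty$.

This follows from conditions (L1) and (L2) of MZ. It holds for the median, with $m=F_0^{-1}\big(1/(2-2\varepsilon)\big)$.

Let $G_t(x)=F_0(t+x)-F_0(t-x)$ be the nominal distribution function of $|X-t|$. It is even in $t$. It is also nonincreasing in $t\ge0$, because $f_0(t+x)\le f_0(t-x)$. For the jump $\chi_a$, the left side of (2.1) therefore lies between $(1-\varepsilon)G_m(sa)$ and $(1-\varepsilon)G_0(sa)+\varepsilon$, and these bounds are attained by $\delta_\infty$ and $\delta_0$. Hence, with $p=G_0(a)\in(\varepsilon,1-\varepsilon)$,

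$$s^-(a)=G_0^{-1}(p^-)/a,\qquad s^+(a)=G_m^{-1}(p^+)/a. \tag{4.1}$$

As in Theorem 2.1(ii), $L(a)$ has a minimizer $a_*$ for each $l\in\mathbf L_1$.

The ratio governing outliers is now

$$k_s(x)=\frac{f_0(sx-m)+f_0(sx+m)}{f_0(x)},\qquad x>0.$$

Call it *unimodal* if it is nondecreasing on $(0,x_0)$ and nonincreasing on $(x_0,\infty)$ for some $x_0\in[0,\infty]$. The following variant of Jensen's inequality handles this shape.

***Lemma 4.1:*** Let $T$ be continuous on $[0,1]$, convex on $[0,c]$ and concave on $[c,1]$, with $T(0)=0$. If $U\in[0,1]$ has mean $p>0$, then

$$\frac{E\,T(U)}{p}\le \frac{T(q)}{q}\qquad\text{for some } q\in[p,1].$$

The jump may thus have to move to the right. By Corollary 2.1(i), this cannot increase the bias due to inliers.

***Theorem 4.1:*** Suppose that (S) and (L) hold.

(i) If $\chi\in\mathbf C$, $v>s^+(\chi)$, and $k_v$ is unimodal, then some $\chi_a\in\mathbf C$ has $s^-(a)\ge s^-(\chi)$ and $s^+(a)<v$.

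(ii) If $k_s$ is unimodal for all $s>1$, then for each $l\in\mathbf L_1$ the jump $\chi_{a_*}$ minimizes the loss over $\mathbf C$.

(iii) For $l\in\mathbf L_2$ the same conclusion holds if $k_s$ is unimodal at the single value $s=s^+(a_*)$, and $a_*$ is not a local maximum point of $s^-(a)$.

*Proof:* Put $U=G_0(Z)$, which has mean $p$. Testing (2.1) at $\delta_0$ and $\delta_\infty$ gives

$$E\,G_0(sZ)<p^-\ \text{ for } s<s^-(\chi),\qquad E\,G_m(sZ)\ge p^+\ \text{ for } s>s^+(\chi). \tag{4.2}$$

Since $G_m\le G_0$, it follows that $s^-(\chi)\le1\le s^+(\chi)$. The second inequality in (4.2) is in fact strict, because $P(Z>0)>0$ makes $E\,G_m(sZ)$ strictly increasing in $s$.

(i) The function

$$T(t)=G_m\big(vG_0^{-1}(t)\big)=\frac v2\int_0^t k_v\big(G_0^{-1}(w)\big)\,dw$$

satisfies the hypotheses of Lemma 4.1, and $E\,T(U)>p/(1-\varepsilon)$. So $T(q)>q/(1-\varepsilon)$ for some $q\ge p$. As $T\le1$, we have $\varepsilon<q<1-\varepsilon$. With $a=G_0^{-1}(q)$, (4.1) gives $s^+(a)<v$.

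The first half of (4.2) lets us apply (2.5) with $G_0$ in place of $F_0$. Together with Corollary 2.1(i) for $G_0$, this gives

$$s^-(\chi)\le s^-\big(G_0^{-1}(p)\big)\le s^-(a).$$

(ii) Let $\chi$ have finite loss. By (i), $L(a_*)\le l(s^-(\chi),v)$ for all $v>s^+(\chi)$. Let $v\downarrow s^+(\chi)$.

(iii) Put $v=s^+(a_*)$. Then $L(a_*)=g_2(v)$. Otherwise $L(a)=g_1(s^-(a))$ near $a_*$, and $a_*$ would be a local maximum point of $s^-$. A score $\chi$ with smaller loss would therefore have $s^+(\chi)<v$ and $g_1(s^-(\chi))<L(a_*)$. Part (i) would then produce a jump with $L(a)<L(a_*)$, which is impossible. □

*REMARK 4.1:* Part (iii) contains Theorem 5.2 of MZ. There $k_s$ is assumed decreasing at $s=s^+(a_*)$, and $s^\pm(a)$ are assumed either to be strictly increasing or to have nonzero derivatives at $a_*$.

### The Normal Model

***Corollary 4.1:*** Let $F_0$ be standard normal, and let $\mu$ be the median or any other functional satisfying (L). For every $0<\varepsilon<1/2$ and every $l\in\mathbf L_1$, the jump $\chi_{a_*}$ minimizes the loss over $\mathbf C$.

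*Proof:* Condition (S) holds, and $k_s(x)$ is proportional to $e^{-(s^2-1)x^2/2}\cosh(smx)$. Its logarithmic derivative

$$sm\tanh(smx)-(s^2-1)x$$

is concave on $[0,\infty)$ and vanishes at $0$, so once negative it stays negative. Thus $k_s$ is unimodal, and Theorem 4.1(ii) applies. □

This answers the question left open in Section 5 of MZ.

## 5. PROOFS OF AUXILIARY RESULTS

### Proof of Corollary 2.1

(i) Fix $a$, and put $u=s^-(a)<1$ and $v=s^+(a)>1$. By (2.2), the chord slopes

$$\frac{R_v(t)}{t}\qquad\text{and}\qquad\frac{1-R_u(t)}{1-t}$$

both equal $1/(1-\varepsilon)$ at $t=F_0(a)$. The first is nonincreasing in $t$ by concavity, and the second is nondecreasing by convexity. For $a'>a$ and $t=F_0(a')$ we obtain

$$F_0(va')\le \frac{t}{1-\varepsilon},\qquad F_0(ua')\le\frac{t-\varepsilon}{1-\varepsilon}.$$

By (2.2), $s^+(a')\ge v$ and $s^-(a')\ge u$.

(ii) Now $R_s$ is strictly concave for $s>1$ and strictly convex for $s<1$, so the inequalities above are strict. Hence $g_1(s^-(a))$ decreases strictly from $\infty$ and $g_2(s^+(a))$ increases strictly to $\infty$. They cross exactly once, and their maximum is minimized only at the crossing.

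Let $\chi$ be min-max. Its loss is finite, so Theorem 2.1(i) gives $0<s^-(\chi)<1<s^+(\chi)<\infty$. By dominated convergence, (2.4) and (2.5) hold with weak inequalities at $v=s^+(\chi)$ and $u=s^-(\chi)$. If $U$ were nondegenerate, both Jensen inequalities would be strict, and $\chi_a$ would have strictly smaller loss than $\chi$. So $Z$ is constant, and the constant must be $a_0$. □

### Proof of Lemma 4.1

If $c=0$, take $q=p$ and use Jensen's inequality. Otherwise $T(t)/t$ is nondecreasing on $(0,c]$ by convexity, so it attains its maximum $\lambda$ over $(0,1]$ at some $d\in[c,1]$.

Define $\hat T(t)=\lambda t$ on $[0,d]$ and $\hat T(t)=T(t)$ on $[d,1]$. Then $\hat T\ge T$. On $[d,1]$ the function $T$ is concave, starts on the line $\lambda t$ and never exceeds it, so its slopes there are at most $\lambda$. Hence $\hat T$ is concave. With $q=\max\{p,d\}$,

$$E\,T(U)\le E\,\hat T(U)\le\hat T(p)=p\,T(q)/q.\qquad\square$$
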